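# Unsupervised Speech Recognition with Unknown Speakers: Error Bounds without the Structure Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. recently bounded the classification error of unsupervised speech recognition by the distance between the true and modeled speech distributions. Their structure constraint requires one memoryless emission distribution for all utterances. We ask what remains of the bound when every utterance has its own unknown speaker. For almost every n-gram language model, we prove a linear bound with a constant independent of the length $N$, up to an additive term of order $N^{-1/2}$. It holds for every speaker population and feature space, and for every acoustic distribution that treats positions symmetrically. The order $N^{-1/2}$ is optimal, already for speaker populations. With a fixed inventory of speech units, the ambiguity left by a perfect fit of such populations drops to $2^{-N+o(N)}$, and this exponent is also optimal.

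## 1. Introduction & Related Work

Unsupervised automatic speech recognition (ASR) learns a recognizer from speech and text that are not paired [2]. Wang et al. [3] gave spectral conditions on a Markov language model (LM) under which a deterministic unit-to-label mapping can be recovered. Robustness to clustering and segmentation noise is analyzed in [4].

Yang, Barkoczi, Schlüter and Ney [1] treated statistical models. They proved an error bound under a rank condition on the LM and a *structure constraint*, $pr(x_1^N|c_1^N)=\prod_n pr(x_n|c_n)$. They argued for the necessity of this constraint by letting the emission distribution depend on the position.

Speech also violates the constraint for a reason unrelated to position. The speaker is fixed within an utterance and changes between utterances, so the observations are dependent even given the labels. Identifiability results for hidden Markov models [5, 6] assume one emission distribution per state and do not cover arbitrary speaker populations. Results for mixtures of i.i.d. samples either need a length that grows with the number of components [7], or recover the mixing distribution in transportation distance, with a length that depends on its dimension [8]. To our knowledge, it has not been asked whether the bound of [1] survives speaker variability.

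In this work, we:

- replace the structure constraint by permutation equivariance, which allows arbitrary speaker populations;
- derive a length-independent linear bound with an additive term $O(N^{-1/2})$, for almost every n-gram LM;
- show that this term is optimal, and that for generic bigram transitions the bound holds exactly when the rank condition of [1] holds;
- determine the exponential rate of the remaining ambiguity for a fixed unit inventory.

## 2. Classification Error Mismatch in ASR

We use the setting of [1]. A label sequence $c_1^N\in\mathcal C^N$, with $m=|\mathcal C|\ge2$, produces an observation sequence $x_1^N\in\mathcal X^N$. The true distribution is $pr$, the model is $q$, and the LM is exact: $q(c_1^N)=pr(c_1^N)$. We write sums over $\mathcal X$. For continuous features they become integrals, and Sec. 3 is otherwise unchanged.

Let $pr_n(c,x_1^N)$ and $q_n(c,x_1^N)$ be the joint probabilities of $c_n=c$ and $x_1^N$. The Bayes rule maximizes the first over $c$, and the model-based rule maximizes the second. The mismatch $\overline\Delta_q$ is the excess expected Hamming error per position of the model-based rule. It satisfies [1, 10, 11]

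$$\overline\Delta_q\le \overline D_q:=\frac1N\sum_{n=1}^N\sum_{c,\,x_1^N}\big|pr_n(c,x_1^N)-q_n(c,x_1^N)\big|.$$

Unsupervised training controls only

$$d_N:=\sum_{x_1^N}\big|pr(x_1^N)-q(x_1^N)\big|.$$

Let $\mathbf P_C$ be the matrix of position-dependent unigram probabilities $pr_n(c)$. If it has full column rank and both distributions satisfy the structure constraint, then $\overline D_q\le N^2\|\mathbf P_C^+\|_1\,d_N$ by [1].

## 3. Unsupervised Speech Recognition with Unknown Speakers

### 3.1. Problem Statement

A *speaker* is an emission table $w(x|c)$. A *speaker mixture* has the form

$$pr(x_1^N|c_1^N)=\int\prod_{n=1}^N w(x_n|c_n)\,d\mu(w),$$

where $\mu$ is any probability measure on tables. The model uses its own population $\nu$. No speaker identities are observed.

More generally, a conditional distribution is *equivariant* if its value is unchanged when the same permutation is applied to $x_1^N$ and $c_1^N$. Speaker mixtures are equivariant, and they remain so after utterance-level mean and variance normalization. Coarticulation is not covered.

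The LM is an n-gram model with context length $h\ge1$, and all its n-gram probabilities are at least some $\beta>0$. It is a Markov chain on the $M=m^h$ histories in $\mathcal C^h$, and $c_n$ is the last label of the $n$-th state. Denote the transition matrix by $A$, the distribution of the first state by the row vector $\alpha$, and the stationary distribution by $\pi$. Unit row vectors are written $e_s$.

For $f:\mathcal C\to\mathbb C$, let $D_f$ be the diagonal matrix whose entry at a history is $f$ of its last label. Throughout, $K$, $\kappa>0$ and $\theta\in(0,1)$ depend only on the LM and may change from line to line.

### 3.2. Sufficient Conditions for Unsupervised Training

The first condition is the *rank condition*: the vectors $\alpha,\alpha A,\dots,\alpha A^{M-1}$ are linearly independent. For a bigram LM and $N\ge m$, the Cayley–Hamilton theorem shows that this is exactly the full column rank of $\mathbf P_C$.

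The second condition concerns only $A$. We call $A$ *regular* if:

- **(R1)** its eigenvalues are distinct and nonzero, and no right eigenvector has a zero entry;
- **(R2)** $\operatorname{tr}(A^kD_f)=0$ for all $k\ge1$ implies $f=0$;
- **(R3)** for nonconstant $f$, the matrices $A$ and $D_f$ have no common invariant subspace other than $0$ and $\mathbb C^M$.

**Theorem 1.** *For every $m$ and $h$, Lebesgue-almost every table of n-gram probabilities is regular. Let $A$ be regular and let the rank condition hold. Then, for all $N$, all $\mathcal X$, and all equivariant true and model conditional distributions,*

$$\overline\Delta_q\le\overline D_q\le K\big(d_N+N^{-1/2}\big).\tag{1}$$

*If both are speaker mixtures, then at length $N$ and for every $L\ge0$ we also have*

$$\overline D_q\le K\big(d_{N+L}+\theta^L\big).\tag{2}$$

We prove the theorem with three lemmas. The idea is to write the LM restricted to $c_n=a$ as a signed combination of reordered subsequences of the unrestricted LM. Equivariance makes reordering free, and each skipped position costs little.

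Let $\lambda_i,v_i,u_i$ be the eigenvalues and the right and left eigenvectors of $A$. Normalize them so that $u_iv_j=\delta_{ij}$, $\lambda_1=1$, $v_1=\mathbf 1$ and $u_1=\pi$. Since $A^h$ is positive, $\rho:=\max_{i\ge2}|\lambda_i|<1$. Let $\mathcal B$ be the algebra of complex polynomials in $A$. By (R1), it contains the projectors $\Pi_i=v_iu_i$ and has the basis $A,\dots,A^M$.

By the Vandermonde determinant, the rank condition means $\alpha v_i\ne0$ for all $i$, which is a condition of the type used in [3]. Under (R1), it holds whenever sentences start from a fixed history.

Put

$$\bar f=\pi D_f\mathbf 1,\qquad \tilde D_f=D_f-\bar fI,\qquad \ell_{ij}(f)=u_i\tilde D_fv_j .$$

Each $\ell_{ij}$ belongs to the space $\mathcal V$ of linear functionals that vanish on constants. In the next lemma, the linear combinations do not depend on the arguments $f_1,f_2,\dots$

**Lemma 1.**

*(a) For any linear functionals $\phi_1,\dots,\phi_k$ and any row vector $y$, the vector $\prod_t\phi_t(f_t)\cdot y$ is a linear combination of products $\alpha B_0D_{f_1}B_1\cdots D_{f_k}B_k$ with $B_t\in\mathcal B$.*

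*(b) Let $r=(2^M-2)M^3$. For all $i,j$ and $\phi_1,\dots,\phi_r\in\mathcal V$, the matrix $\prod_t\phi_t(f_t)\cdot v_iu_j$ is a linear combination of products $B_0\tilde D_{f_{\tau(1)}}B_1\cdots\tilde D_{f_{\tau(r)}}B_r$, with $B_t\in\mathcal B$ and permutations $\tau$.*

**Proof of Lemma 1.** (a) If $zv_i\neq0$ for all $i$, then $B=\sum_i\frac{yv_i}{zv_i}\Pi_i$ satisfies $zB=y$. This applies to $z=\alpha$ and to every $z=e_s$.

By linearity we may assume $\phi_t(f)=f(a_t)$. Choose histories $s_t$ ending in $a_t$, so that $e_{s_t}D_f=f(a_t)e_{s_t}$. Now choose the $B_t$ to map $\alpha\mapsto e_{s_1}\mapsto\dots\mapsto e_{s_k}\mapsto y$.

(b) Regard $\ell_{i'j'}$ as the directed edge $i'\to j'$ on $\{1,\dots,M\}$. We need two spanning properties.

First, the loops span $\mathcal V$. If they all vanish at $f$, then $\operatorname{tr}(A^k\tilde D_f)=\sum_{i'}\lambda_{i'}^k\ell_{i'i'}(f)=0$ for all $k$, so $f$ is constant by (R2).

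Second, the edges leaving any nonempty proper vertex set $U$ span $\mathcal V$. If they all vanish at $f$, then $D_f$ preserves $\operatorname{span}\{v_{j'}:j'\notin U\}$, so $f$ is constant by (R3).

Assign $M^3$ of the functionals $\phi_t$ to each set $U$, and expand them in the edges leaving $U$. In each resulting monomial, every $U$ has an outgoing edge that occurs at least $M$ times. These edges therefore form a strongly connected graph.

Joining at most $M$ simple paths of this graph gives a walk from $i$ to $j$ that visits every vertex and uses each edge at most $M$ times. Assign distinct factors of the monomial to its steps. Expand all unused factors in loops, and insert those loops into the walk. Every monomial now corresponds to a walk $i=i_0,\dots,i_r=j$ and an ordering $\tau$ of the factors. The claim follows from

$$\prod_{t=1}^r\ell_{i_{t-1}i_t}(f_{\tau(t)})\cdot v_iu_j=\Pi_{i_0}\tilde D_{f_{\tau(1)}}\Pi_{i_1}\cdots\tilde D_{f_{\tau(r)}}\Pi_{i_r}.\qquad\square$$

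Let the LM run indefinitely. A *rearrangement* of length $N$ is the distribution of $(c_{t_1},\dots,c_{t_N})$ for distinct positions $t_1,\dots,t_N$, in any order. Its *excess* is $\max_nt_n-N$, the number of skipped positions. Define the measure $P_{n,a}(c_1^N)=pr(c_1^N)\,1[c_n=a]$.

**Lemma 2.** *For all $N,n,a$ there is a finite representation $P_{n,a}=\sum_Q\gamma_QQ$ by rearrangements of length $N$ such that*

$$\sum_{Q:\ \operatorname{excess}(Q)\ge L}|\gamma_Q|\le K\theta^L\qquad\text{for all }L\ge0 .$$

**Proof of Lemma 2.** Identify a measure $Q$ with the multilinear form $\sum_{c_1^N}Q(c_1^N)\prod_tf_t(c_t)$. With $T_t=D_{f_t}A$, the LM is $\alpha T_1\cdots T_N\mathbf 1$, as in observable operator models [12]. A *word* is a form

$$\alpha B_0D_{f_{\tau(1)}}B_1\cdots D_{f_{\tau(N)}}B_N\mathbf 1,\qquad B_t\in\mathcal B .$$

If $B_t=A^{g_t}$ with $g_t\ge1$ for all $t$, the word is a rearrangement of excess $g_0+\sum_{0<t<N}(g_t-1)$.

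*Step 1: expansion around position $n$.* Put $\Phi_s(i)=\alpha T_1\cdots T_sv_i$ and $\Psi_t(j)=u_jT_t\cdots T_N\mathbf 1$. We work with forms

$$\Phi_s(i)\,\Psi_t(j)\prod_{p\in S}\phi_p(f_p)\prod_{p\in G}\bar f_p ,\tag{3}$$

where $S$ and $G$ partition $\{s+1,\dots,t-1\}$. Each $\phi_p\in\mathcal V$ is some $\ell_{i'j'}$ or the functional $f\mapsto f(a)-\bar f$.

The form of $P_{n,a}$ is obtained from that of the LM by replacing $T_n$ with $f_n(a)D_{1_a}A$, where $1_a$ is the indicator of $a$. Write $f_n(a)=\bar f_n+(f_n(a)-\bar f_n)$ and expand $D_{1_a}A$ in the matrices $v_iu_j$. This gives at most $2M^2$ forms (3) with bounded coefficients.

Call (3) *terminal* if $|S|=r$, or $s=0$, or $i=j=1$. We expand a nonterminal form by the first identity below if $j\ne1$, and by the second otherwise, in which case $i\neq1$:

$$\Psi_t(j)=\lambda_j\bar f_t\,\Psi_{t+1}(j)+\sum_{j'}\lambda_{j'}\ell_{jj'}(f_t)\,\Psi_{t+1}(j'),$$

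$$\Phi_s(i)=\lambda_i\bar f_s\,\Phi_{s-1}(i)+\lambda_i\sum_{i'}\ell_{i'i}(f_s)\,\Phi_{s-1}(i').$$

Forms with $t=N+1$ and $j\ne1$ vanish and are discarded. Each expansion increases $t-s$, so the process ends.

In each expansion, one branch enlarges $G$ and has a coefficient of modulus at most $\rho$. The other $M$ branches enlarge $S$ and have coefficients of modulus at most $1$. Along any sequence of branches, $S$ grows at most $r$ times. Hence the terminal forms with $|G|=g$ have total absolute coefficient at most

$$K(1+g)^r\rho^g.\tag{4}$$

*Step 2: terminal forms are combinations of words.* There are three cases.

- If $|S|=r$, apply Lemma 1(b) to the matrix $v_iu_j$ that stands between $T_s$ and $T_t$. Then expand each $\tilde D_f$ as $D_f-\bar fI$.
- If $s=0$, then $\Phi_0(i)=\alpha v_i$ is a constant. Apply Lemma 1(a) with $y=u_j$.
- If $i=j=1$, then $\Phi_s(1)\Psi_t(1)=\alpha T_1\cdots T_s\Pi_1T_t\cdots T_N\mathbf 1$. Apply Lemma 1(a) with $y=\alpha$.

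At most $g+r$ scalar factors $\bar f_p$ remain. Move them to the right end using $\bar f_p\mathbf 1=\Pi_1D_{f_p}\mathbf 1$.

The terminal form is now a combination of at most $K$ words with bounded coefficients. In each word, at most $g+r$ matrices $B_t$ are these factors $\Pi_1$. At most $K$ others come from a finite list depending only on the LM. All the rest equal $A$.

*Step 3: words are combinations of rearrangements.* Expand the matrices from the finite list in the basis $A,\dots,A^M$. For $\Pi_1$, choose $\eta>0$ with $(1+\eta)\rho<1$. Write $\Pi_1=A^k-(A^k-\Pi_1)$ and expand the second term in the same basis. Since $A^k-\Pi_1\to0$, a fixed large $k$ makes the absolute coefficients sum to at most $1+\eta$.

A terminal form with $|G|=g$ thus becomes a combination of rearrangements of excess at most $K(1+g)$, with total absolute coefficient at most $K(1+\eta)^g$. Multiplying by (4) and summing over $g\ge L/K-1$ proves the lemma. $\square$

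For a complex measure $Q$ on $\mathcal C^N$, define the seminorm

$$\|Q\|_*=\sum_{x_1^N}\Big|\sum_{c_1^N}Q(c_1^N)\big(pr(x_1^N|c_1^N)-q(x_1^N|c_1^N)\big)\Big| .$$

It satisfies $\|Q\|_*\le2\|Q\|_1$. By equivariance, it is invariant under permutations of positions. In particular, it equals $d_N$ on rearrangements of excess zero.

**Lemma 3.** *A rearrangement $Q$ of length $N$ and excess $L$ satisfies*

$$\|Q\|_*\le d_N+KL\sqrt{(L+1)/N}.$$

**Proof of Lemma 3.** We hide one label at a random place in a long sequence, an idea similar to amplification by shuffling [13].

We use induction on $L$. Let $L\ge1$, and assume without loss of generality that the retained positions are in increasing order. They contain a run of $k\ge N/(L+1)$ consecutive positions. If $k\le2h$, the claim follows from $\|Q\|_*\le2$, so assume $k>2h$.

Let $Y=Y_1^k$ be the labels of this run, $O$ the other retained labels, and $b$ the label at one skipped position. Write $p(\cdot|\cdot)$ for LM continuation probabilities. The joint distribution has the form

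$$Q^+(O,b,Y)=W\big(O,b,Y_1^h,Y_{k-h+1}^k\big)\prod_{i=h+1}^kp(Y_i|Y_{i-h}^{i-1}),$$

and $Q$ is its marginal without $b$.

Let $Q'$ be the rearrangement that retains $b$, shortens the run by one, and shifts all later positions down by one. It has length $N$ and excess $L-1$. By time homogeneity, it has the same factorization with the same $W$.

Let $J$ be the set of multiples of $h+1$ in $(h,k-h]$. Then $|J|\ge\kappa k$. For $j\in J$, permute the coordinates of $Q'$ so that $b$ is inserted as the $j$-th label of the run. The resulting distribution is

$$Q'_j(O,Y)=\sum_bQ^+(O,b,Y)\,\xi_j(b),\qquad \xi_j(b)=1[Y_j=b]\,\frac{p(Y_{j+1}^{j+h}|Y_{j-h}^{j-1})}{p(Y_j^{j+h}|Y_{j-h}^{j-1})}.$$

In the numerator, $Y_{j+1}^{j+h}$ directly follows the history $Y_{j-h}^{j-1}$.

For a fixed label $b$, the variable $\xi_j(b)$ is a function of $Y_1^{j+h}$ and lies in $[0,\beta^{-h-1}]$. Its conditional mean given $Y_1^{j-1}$ is $1$. Thus the $\xi_j(b)-1$, $j\in J$, are bounded martingale differences, and

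$$\Big\|\frac1{|J|}\sum_{j\in J}Q'_j-Q\Big\|_1\le\sum_{b\in\mathcal C}\mathbb E\Big|\frac1{|J|}\sum_{j\in J}\xi_j(b)-1\Big|\le\frac{m\beta^{-h-1}}{\sqrt{|J|}} .$$

Since $\|Q'_j\|_*=\|Q'\|_*$, we obtain $\|Q\|_*\le\|Q'\|_*+K\sqrt{(L+1)/N}$, which completes the induction. $\square$

**Proof of Theorem 1.** By definition, $\overline D_q=\frac1N\sum_{n,a}\|P_{n,a}\|_*$. Lemmas 2 and 3 give

$$\|P_{n,a}\|_*\le Kd_N+KN^{-1/2}\sum_{L\ge0}(L+1)^{3/2}\theta^L,$$

which proves (1).

For speaker mixtures, let $Q$ have excess at most $L$. Then $\|Q\|_*$ is the $\ell_1$ distance between corresponding marginals of $pr(x_1^{N+L})$ and $q(x_1^{N+L})$, so it is at most $d_{N+L}$. For larger excess, use $\|Q\|_*\le2$. Lemma 2 now gives (2).

It remains to show that regularity is generic. Allow arbitrary weights on the permitted transitions between histories. Each condition then says that at least one of certain polynomials in the weights is nonzero:

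- For (R1), take the product of the determinant, the discriminant, and the determinants of $(e_sA^k)_{0\le k<M}$ over all $s$.
- For (R2), take the $m\times m$ minors of $(\operatorname{tr}A^kD_{1_c})_{k,c}$.
- For (R3), it suffices to treat separately each of the finitely many nonconstant $0$–$1$ functions $f$, since a subspace preserved by $D_f$ is preserved by its spectral projectors. By Burnside's theorem, the condition says that products of $A$ and $D_f$ span all matrices.

We show that each condition holds for some weights. Let $A_0$ be the permutation matrix of a de Bruijn cycle through all $M$ histories. It satisfies (R1).

For (R2), put distinct nonzero weights on the $m$ self-loops and zero elsewhere. The traces then form a Vandermonde system.

For (R3), fix $f$, and add to $A_0$ a self-loop of weight $1$ at a constant history on which $f=1$. With $p=\operatorname{rank}D_f\in[1,M-1]$,

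$$\det\big(xD_f+y(I-D_f)-A\big)=(x-1)x^{p-1}y^{M-p}-1 .$$

This polynomial is irreducible, by Eisenstein's criterion at $x-1$ applied to its reversal in $y$. A nontrivial common invariant subspace would factor it.

Consequently, all conditions hold together for some positive weights. They are invariant under $A\mapsto\lambda^{-1}\Lambda^{-1}A\Lambda$ for $\lambda>0$ and positive diagonal $\Lambda$. By the Perron–Frobenius theorem, such a map makes $A$ stochastic. Thus each condition has a polynomial that is not identically zero on stochastic tables, and the tables that are not regular form a null set. $\square$

The constant $K$ produced by this proof grows very quickly with $M$. We make no claim that this dependence is optimal.

### 3.3. Sequence-Level Unsupervised Training Criterion

Pinsker's inequality turns (1) into

$$\overline\Delta_q\le K\Big(\sqrt{2D_{\rm KL}\big(pr(x_1^N)\|q(x_1^N)\big)}+N^{-1/2}\Big).$$

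The cross-entropy criterion of [1] therefore keeps its justification under speaker variability, provided that the speaker is marginalized once per utterance:

$$\mathcal L(\nu)=-\frac1S\sum_{s=1}^S\log\int\sum_{c_1^N}pr(c_1^N)\prod_nw(x_{s,n}|c_n)\,d\nu(w).$$

The bound does not require $\nu$ to have the right number of speakers, and individual speakers may have rank-deficient tables. By (2), the additive term falls below $\epsilon$ when training utterances are $O(\log(1/\epsilon))$ labels longer than test utterances.

## 4. Discussions

In this section, we show that neither the rank of $\mathbf P_C$ nor the additive term can be dispensed with. We then consider a fixed unit inventory.

### 4.1. Necessity of the Full-Column Rank Condition

**Proposition 1.** *If $\mathbf P_C$ is column-rank deficient for every $N$, then (1) fails for every $K$, even for a single speaker. Hence a regular bigram LM satisfies (1) if and only if it satisfies the rank condition.*

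**Proof of Proposition 1.** The kernels of $\mathbf P_C$ decrease with $N$. So there is a real $f$ with $\max|f|=1$ and $\mathbb Ef(c_n)=0$ for all $n$, and then $\bar f=0$. Use two units $x=\pm1$, with true and model tables $(1\pm\epsilon xf(c))/2$. For $N\ge2$, marginalizing to $(c_n,x_n)$ gives $\overline D_q\ge\beta\epsilon$.

Put $\zeta_S=\mathbb E\prod_{n\in S}f(c_n)$. The Cauchy–Schwarz inequality and Parseval's identity give

$$d_N^2\le4\sum_{|S|\text{ odd}}\epsilon^{2|S|}\zeta_S^2 .$$

Singletons contribute zero. For $|S|\ge3$, let $g$ and $g'$ be the first and last gaps of $S$. The vector $\alpha A^{n-1}D_f$ has sum zero and $\pi D_f\mathbf 1=0$, so geometric ergodicity gives $|\zeta_S|\le K\theta^{g+g'}$.

Therefore $\sum_{|S|=k}\zeta_S^2\le K\binom N{k-2}$ for $k\geq 3$, and $d_N^2\le K\epsilon^4(1+\epsilon^2)^N$. With $\epsilon=t/\sqrt N$ and $t$ fixed, we get $d_N=O(1/N)$ while $\overline D_q\ge\beta t/\sqrt N$. Since $t$ is arbitrary, (1) fails. $\square$

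### 4.2. Necessity of the Additive Term

**Theorem 2.** *For every LM of Sec. 3.1 and all large $N$, there are a finite $\mathcal X$ and two finite speaker populations with*

$$d_N=0\qquad\text{and}\qquad\overline D_q\ge\kappa N^{-1/2}.$$

*If two labels share the largest stationary probability, then $\overline\Delta_q\ge\kappa N^{-1/2}$ can be achieved as well.*

In the construction, a complete utterance reveals one bit about its label histogram. The mechanism is additive secret sharing, in the spirit of private simultaneous message protocols [14, 15].

**Proof of Theorem 2.** *The bit.* Fix labels $a\ne b$, and let $Z$ be the number of occurrences of $a$ minus that of $b$. Let $F\in\{\pm1\}$ be the sign of $Z-z_0$ for a median $z_0$, with ties randomized so that $\mathbb EF=0$. Then $\mathbb E[FZ]=\mathbb E|Z-z_0|$.

Condition on the first state and on all labels at positions not divisible by $h+1$. The remaining labels are independent, and each takes every value with probability at least $\beta^{h+1}$. The Berry–Esseen theorem gives

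$$\mathbb E[FZ]\ge\kappa\sqrt N .\tag{5}$$

*The speakers.* Let $\Omega=\mathcal C\times\{1,\dots,J\}$. Let $\mathcal I$ be the family of $N$-element subsets of $\Omega$ whose second coordinates are distinct. Fix a modulus $p\ge3$.

Independently for each $I\in\mathcal I$, draw $F_I$ from the conditional distribution of $F$ given the label histogram of $I$. Then draw a row $y_I\in\mathbb Z_p^\Omega$ uniformly subject to $\sum_{\omega\in I}y_{I,\omega}=F_I$. Stack the rows in uniformly random order.

The columns of this array are elements of $\mathcal X=\mathbb Z_p^{|\mathcal I|}$. The array defines a speaker who, for label $c$, emits column $(c,j)$ with $j$ uniform. This gives $\mu$. The population $\nu$ is defined in the same way with $-F_I$.

*The speech marginals agree.* Let $\mathcal E$ be the event that the $N$ indices $j$ drawn in an utterance are distinct. It is independent of the labels and fails with probability at most $N^2/J$.

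A row $y_I$ is uniform on the emitted columns unless they include all of $I$. Outside $\mathcal E$, the observations therefore have the same conditional distribution under both populations.

On $\mathcal E$, the emitted columns form exactly one $I\in\mathcal I$. The observed array is then uniform, except that one uniformly chosen row sums to $F$ under $\mu$ and to $-F$ under $\nu$. Since $F$ is unbiased, $d_N=0$.

*The joint distributions differ.* Let $\hat F=1$ if some observed row sums to $1$, and $\hat F=-1$ otherwise. Except with probability $\epsilon=N^2/J+|\mathcal I|/p$, we have $\hat F=F$ under $pr$ and $\hat F=-F$ under $q$. Choose $J$ and then $p$ so that $\epsilon\le1/N$. Then

$$\overline D_q\ge\frac1N\big(\mathbb E_{pr}[\hat FZ]-\mathbb E_q[\hat FZ]\big)\ge\frac2N\mathbb E[FZ]-4\epsilon ,$$

and (5) proves the first claim.

Now let $a$ and $b$ both have the largest stationary probability $\pi^*$. Consider the rule that outputs $a$ everywhere if $\hat F=1$, and $b$ everywhere otherwise. Its accuracy under $pr$ is at least

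$$\pi^*+\frac{\mathbb E[FZ]}{2N}-O(1/N).$$

The opposite rule satisfies the same bound under $q$. So this bound holds for the Bayes rule under $pr$, and for the model-based rule under $q$.

On $\mathcal E$, observations and labels are independent under $(pr+q)/2$. Hence the accuracies of the model-based rule under $pr$ and $q$ sum to at most $2\pi^*+O(1/N)$. Combining the three estimates gives $\overline\Delta_q\ge\mathbb E[FZ]/N-O(1/N)$. $\square$

The tie is compatible with regularity. For example, the bigram matrix

$$A=\frac1{100}\begin{pmatrix}33&38&29\\42&47&11\\50&30&20\end{pmatrix}$$

has eigenvalues $1,0.15,-0.15$. Its right eigenvectors are $(1,1,1)$, $(1,-2,2)$, $(-2,1,2)$, and its left eigenvectors are proportional to $(2,2,1)$, $(1,-4,3)$, $(-4,1,3)$. No entry vanishes, which gives (R1) and, in dimension three, (R3). The three entrywise products of matching eigenvectors are independent, which gives (R2). Thus the order $N^{-1/2}$ in Theorem 1 cannot be improved for $\overline\Delta_q$ either.

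### 4.3. The Case of a Fixed Unit Inventory

The inventory in Theorem 2 grows with $N$, and it can be embedded in any continuous feature space. A fixed finite inventory behaves very differently. Let $\varepsilon_N(\mathcal X)$ be the supremum of $\overline D_q$ over all pairs of speaker mixtures on $\mathcal X$ with $d_N=0$.

**Theorem 3.** *For almost every table of n-gram probabilities, every $\alpha$ satisfying the rank condition, and every fixed $\mathcal X$ with $2\le|\mathcal X|<\infty$,*

$$\varepsilon_N(\mathcal X)=2^{-N+o(N)} .$$

The main step is to show that the speech marginal determines all moments of the population except those of the few highest orders. Passing from matching moments to small distance by polynomial approximation is a known technique; see [8] and, for symmetric binary sequences, [9].

**Lemma 4.** *For almost every table, every $\alpha$ satisfying the rank condition, and every $k$, the rearrangements of length $k$ and excess at most $m+M-2$ span all measures on $\mathcal C^k$.*

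**Proof of Lemma 4.** Number the labels $1,\dots,m$. First let $\alpha=e_s$, where $s$ ends in label $1$. We show that excess $m-1$ suffices. Spanning means that some minor, a polynomial in the n-gram probabilities, is nonzero. So one table for each $k$ is enough, and it may contain zeros.

Take the bigram table $A=(1-\epsilon)I+\epsilon R$, where $R$ is the cyclic shift $c\mapsto c+1$. For $a_1\le\dots\le a_k$, consider

$$e_1R^{a_1-1}D_{f_1}\,AR^{a_2-a_1}D_{f_2}\cdots AR^{a_k-a_{k-1}}D_{f_k}\mathbf 1 .$$

Since $R$ is a polynomial of degree one in $A$, this form is a combination of rearrangements of excess at most $a_k-1\le m-1$. As $\epsilon\to0$, it tends to the point mass at $a_1^k$. By permuting positions, we obtain $m^k$ vectors that tend to the standard basis. They are a basis for small $\epsilon$.

For general $\alpha$, the rank condition expresses $e_s$ through $\alpha,\dots,\alpha A^{M-1}$. This adds at most $M-1$ to the excess. $\square$

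**Proof of Theorem 3.** *Upper bound.* Let $d_N=0$ and $k=N-m-M+2$. By Lemma 4, $\mu$ and $\nu$ give the same integral to every product $\prod_{t\le k}w(x_t|c_t)$. By marginalization, they agree on all polynomials in $w$ of degree at most $k$.

Let $\mathcal W$ be the set of tables, a product of simplices. Let $E_k(\varphi)$ be the error of best uniform approximation of $\varphi$ on $\mathcal W$ by polynomials of degree at most $k$. For $t>2$, let $U_t$ be the set of complex tables with

$$\sum_xw(x|c)=1\quad\text{and}\quad\sum_x|w(x|c)|<\frac{t+t^{-1}}2\qquad\text{for all }c.$$

The extremal function of $\mathcal W$ is $\max_c\operatorname{arcosh}\sum_x|w(x|c)|$, by Baran's formula for the simplex and the product property [17, Ch. 5]. The Bernstein–Walsh–Siciak theorem [16] therefore states that $\limsup_kE_k(\varphi)^{1/k}\le1/t$ for every $\varphi$ holomorphic on $U_t$. By the uniform boundedness principle,

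$$E_k(\varphi)\le K_t\,(t-1)^{-k}\sup_{U_t}|\varphi|,$$

where $K_t$ depends only on $t$ and the alphabets.

For each $c_1^N$, a suitable choice of signs in $\varphi(w)=\sum_{x_1^N}\pm\prod_nw(x_n|c_n)$ gives

$$\sum_{x_1^N}\big|pr(x_1^N|c_1^N)-q(x_1^N|c_1^N)\big|=\int\varphi\,d(\mu-\nu)\le2E_k(\varphi).$$

On $U_t$ we have $|\varphi|\le((t+t^{-1})/2)^N$. Averaging over $c_1^N$ yields

$$\limsup_N\varepsilon_N(\mathcal X)^{1/N}\le\frac{t+t^{-1}}{2(t-1)},$$

and the right side tends to $1/2$ as $t\to\infty$.

*Lower bound.* Use two units $x=\pm1$ and tables $w(x|c)=(1+xz_c)/2$ with $z\in[-1,1]^{\mathcal C}$. For $n\ge1$, the Chebyshev measure

$$\frac1{2n}\sum_{j=0}^{2n-1}(-1)^j\delta_{\cos(j\pi/n)}$$

has total variation at most $1$. Its moments of order below $n$ vanish, and its $n$-th moment is $2^{1-n}$. For $n=0$, use $\delta_0$.

For a label histogram $\mathbf n=(n_c)$ with sum $N$, take the product of these measures and scale it down. This gives a measure $\sigma_{\mathbf n}$ of total variation at most $1$ that integrates $\prod_cz_c^{n_c}$ to $2^{1-N}$. Every other monomial of degree at most $N$ has some exponent below $n_c$, and so integrates to zero.

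Let $\mathbf n,\mathbf n'$ be the two most probable histograms, with probabilities $p\ge p'$. For $N\ge2$, conditioning on everything before the last label shows that $p\le1-\beta$. Hence $p'\ge\beta(N+1)^{-m}$.

The measure $(p'/p)\sigma_{\mathbf n}-\sigma_{\mathbf n'}$ has mass zero and total variation at most $2$, so it equals $\mu-\nu$ for two populations. For these,

$$pr(c_1^N,x_1^N)-q(c_1^N,x_1^N)=2^{1-2N}p'\,\big(pr(c_1^N|\mathbf n)-pr(c_1^N|\mathbf n')\big)\prod_nx_n .$$

Summing over $c_1^N$ gives $d_N=0$. The triangle inequality over positions gives

$$\overline D_q\ge2^{1-N}p'\,\frac{\|\mathbf n-\mathbf n'\|_1}N\ge\frac{4\beta}{N(N+1)^m}\,2^{-N}.\qquad\square$$

## 5. Conclusion

For almost every n-gram LM, unsupervised training does not need a single memoryless emission distribution. Symmetry between positions suffices for a length-independent linear error bound, up to an optimal additive term of order $N^{-1/2}$. With unknown speakers, a perfect fit of the speech distribution leaves a worst-case ambiguity in $\overline D_q$ of $\Theta(N^{-1/2})$ for unrestricted features, and of $2^{-N+o(N)}$ for a fixed unit inventory. As in [1], these results assume an exact LM and aligned sequences.
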